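\documentclass[11pt]{article}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof. }]}
{\hfill$\Box$\end{trivlist}}

\newcommand{\rrel}{\,\widetilde{\#}\,}
\newcommand{\rel}{\,\#\,}
\newcommand{\dd}{{\rm d}}

\title{\bf A short proof of the commutativity criterion \\
for the (reversed) relevation transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two absolutely continuous distributions whose supports have the same left endpoint, so that their
reversed relevation transform is defined in both orders. A theorem of Di Crescenzo and Toomaj states that the two
orders agree if and only if the proportional reversed hazard rate model holds. We give a shorter proof.
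If $F$ and $G$ are the distribution functions and $H$ is their common transform, a one-line computation shows that
the Wronskian of $H-F$ and $H-G$ vanishes, and the theorem follows. The densities are never differentiated, and they
may be discontinuous or vanish on intervals. The criterion for the relevation transform of two lifetimes with the
same right endpoint follows by a change of sign.
\end{abstract}

\section{Introduction}
In this note we simplify the proof of the characterization, due to Di Crescenzo and Toomaj \cite{DT}, of the pairs of
absolutely continuous lifetimes whose relevation transform, or reversed relevation transform, is commutative.

The relevation transform goes back to Krakowski \cite{Krakowski}. It gives the law of the second failure time
when a failed unit is replaced by a working unit of the same age, taken from a possibly different population.
For its use in reliability see Baxter \cite{Baxter} and Belzunce \emph{et al.}\ \cite{Belzunce}, and for its role in
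characterization problems see Lau and Prakasa Rao \cite{Lau}. The reversed transform, in which past lifetimes take
the place of residual lifetimes, was introduced in \cite{DT}. Theorem 1 of that paper says that the reversed
transform commutes exactly under the proportional reversed hazard rate model (PRHRM). Theorem 2 is the dual statement
for the relevation transform and proportional hazard rates.

We recall how necessity is obtained in \cite{DT}, which contains the only earlier proof known to us. The commutation
relation is differentiated twice. This gives three equations involving two integrals, the densities and the
derivatives of the densities. The integrals are eliminated, and the resulting equation for the logarithms of the
reversed hazard rates is integrated twice. These steps presuppose differentiable, nonvanishing densities.

We keep the first differentiation, but write its outcome in terms of the common transform $H$.
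It is then immediate that the differences between $H$ and the two distribution functions have zero Wronskian.
Their ratio is therefore constant, and this constant is the parameter of the PRHRM. The second differentiation and
the elimination disappear, and with them all conditions on the densities. The characterization itself and the
computation that gives sufficiency are those of \cite{DT}, and the Wronskian test for proportionality is classical.
Our contribution is the choice of the two functions to which the test is applied.

Section 2 contains the definitions and the form of the transform under the PRHRM. The criterion is proved and
discussed in Section 3, and its dual is deduced in Section 4.

\section{Background and preliminary results}
Let $X$ and $Y$ be independent, absolutely continuous random variables with cumulative distribution functions (CDFs)
$F$ and $G$ and densities $f$ and $g$. In this section and the next we assume that their supports have a common left endpoint,
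\begin{equation}\label{eq:a}
 a=\inf\{x:F(x)>0\}=\inf\{x:G(x)>0\}\in[-\infty,\infty).
\end{equation}
The setting of \cite{DT} is $a=0$. Allowing negative values costs nothing and will give the dual theorem.

\begin{definition}\rm
The reversed relevation transform of $X$ and $Y$ is (see \cite{DT})
\begin{equation}\label{eq:def}
 G\rrel F(x)=G(x)+F(x)\int_x^\infty\frac{g(t)}{F(t)}\,\dd t,\qquad x>a.
\end{equation}
It is called commutative if $G\rrel F(x)=F\rrel G(x)$ for all $x>a$.
\end{definition}

Formula (\ref{eq:def}) is the CDF of a variable which, given $Y=t$, is distributed as the past lifetime
$[X\,|\,X\le t]$. This makes sense when $F(Y)>0$ almost surely, and the opposite order requires $G(X)>0$ almost surely.
Together these two conditions are equivalent to (\ref{eq:a}), so (\ref{eq:a}) only says that both transforms are defined.

The reversed hazard rates of $X$ and $Y$ are $f/F$ and $g/G$. The PRHRM (see, e.g.\ \cite{DiC}) holds if, for some $\theta>0$,
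\begin{equation}\label{eq:PRHRM}
 G(x)=[F(x)]^\theta,\qquad x>a.
\end{equation}
The following computation appears in \cite{DT}; we repeat it for completeness.

\begin{proposition}\label{prop:suff}
Under the PRHRM, the reversed relevation transform of $X$ and $Y$ is commutative.
\end{proposition}
\begin{proof}
The case $\theta=1$ is trivial. For $\theta\ne1$ we have $g/F=\theta F^{\theta-2}f$, so that
$$
 G\rrel F=G+\frac{\theta F\,(1-F^{\theta-1})}{\theta-1}=\frac{\theta F-G}{\theta-1}.
$$
The last expression is unchanged when $(F,G,\theta)$ is replaced by $(G,F,1/\theta)$.
\end{proof}

\section{Commutativity of the reversed relevation transform}
Every function differentiated below is locally absolutely continuous, being built from indefinite integrals by
sums, products, quotients with positive denominator and logarithms of positive functions. Identities involving
derivatives hold almost everywhere. We use the fact that such a function is constant on any interval where its
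derivative vanishes almost everywhere.

\begin{theorem}\label{th:main}
Let $X$ and $Y$ be absolutely continuous and satisfy (\ref{eq:a}). Then $G\rrel F=F\rrel G$ if and only if
$G=F^\theta$ for some $\theta>0$.
\end{theorem}
\begin{proof}
Sufficiency is Proposition \ref{prop:suff}. Conversely, suppose that both transforms equal $H$, and for $x>a$ put
$$
 P(x)=H(x)-G(x)=F(x)\int_x^\infty\frac{g(t)}{F(t)}\,\dd t,\qquad
 Q(x)=H(x)-F(x)=G(x)\int_x^\infty\frac{f(t)}{G(t)}\,\dd t.
$$
Thus $P(x)=0$ exactly when $G(x)=1$, and $Q(x)=0$ exactly when $F(x)=1$. In particular, $P$ and $Q$ are positive on the
nonempty interval $(a,b)$, where $b=\sup\{x:F(x)<1,\ G(x)<1\}$.

Differentiating (\ref{eq:def}), and the same formula with $F$ and $G$ interchanged, gives
\begin{equation}\label{eq:first}
 FH'=Pf,\qquad GH'=Qg.
\end{equation}
Since $Q+F=H=P+G$, it follows that
\begin{equation}\label{eq:wronskian}
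 QP'-PQ'=Q(H'-g)-P(H'-f)=(Q-G-P+F)H'=0.
\end{equation}
Hence $P/Q$ equals a constant $\theta>0$ on $(a,b)$. By (\ref{eq:first}),
$$
 \frac gG=\frac{H'}{Q}=\theta\,\frac{H'}{P}=\theta\,\frac fF,
$$
so that $G=cF^\theta$ on $(a,b)$ for some constant $c$.

If $b=\infty$, letting $x\to\infty$ gives $c=1$. If $b<\infty$, one of $P(b)$ and $Q(b)$ is zero, and
$P(b)=\theta Q(b)$ by continuity, so both are zero. Then $F=G=1$ on $[b,\infty)$, and again $c=1$.
In both cases (\ref{eq:PRHRM}) holds.
\end{proof}

The ratio $P/Q$ coincides with the ratio of the reversed hazard rates, which is the quantity differentiated in
\cite{DT}, almost everywhere on the part of $(a,b)$ where $H'>0$. Unlike that quantity, $P/Q$ is always defined and locally
absolutely continuous on the whole of $(a,b)$. The next example shows why this matters.

\begin{example}\rm
(a) Let $X$ be uniform on $(0,1)\cup(2,3)$. Its reversed hazard rate vanishes on $(1,2)$. A differential equation for
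the logarithm of this rate can be posed only on the two pieces separately, and a further argument is needed to
match the two constants of proportionality. Identity (\ref{eq:wronskian}) holds across the gap.

(b) Let $X$ be uniform on a compact, nowhere dense set $C\subset[0,1]$ of positive Lebesgue measure. Every version of
$f$ is discontinuous at almost every point of $C$, so $f'$ is not available even almost everywhere.
Theorem \ref{th:main} applies without change.
\end{example}

\begin{remark}\rm
Theorem \ref{th:main} remains true for all continuous CDFs satisfying (\ref{eq:a}), with $\dd G(t)$ in place of
$g(t)\,\dd t$ in (\ref{eq:def}). Indeed, the product and chain rules hold for the Stieltjes differentials of continuous
functions of locally bounded variation. Both proofs above can therefore be read with $\dd F$, $\dd G$, $\dd H$, $\dd P$,
$\dd Q$ in place of $f$, $g$, $H'$, $P'$, $Q'$.
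\end{remark}

\section{Connection with the relevation transform}
Now let $X$ and $Y$ be independent, absolutely continuous and nonnegative, with survival functions $\bar F=1-F$ and
$\bar G=1-G$. Their relevation transform conditions on survival, and so it is defined in both orders when the supports
have a common right endpoint,
\begin{equation}\label{eq:u}
 u=\sup\{x:\bar F(x)>0\}=\sup\{x:\bar G(x)>0\}\in(0,\infty].
\end{equation}
Condition (\ref{eq:a}) is no longer assumed. The transform is (see \cite{Krakowski})
$$
 \bar G\rel\bar F(x)=\bar G(x)+\bar F(x)\int_0^x\frac{g(t)}{\bar F(t)}\,\dd t,\qquad x<u,
$$
which equals 1 for $x\le0$. The dual criterion, Theorem 2 of \cite{DT}, needs no new computation.

\begin{theorem}
Let $X$ and $Y$ be absolutely continuous and nonnegative, and satisfy (\ref{eq:u}). Then
$\bar G\rel\bar F=\bar F\rel\bar G$ if and only if the proportional hazard rate model holds, that is,
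$\bar G=\bar F^{\,\theta}$ for some $\theta>0$.
\end{theorem}
\begin{proof}
The variables $-X$ and $-Y$ have CDFs $F_*(x)=\bar F(-x)$ and $G_*(x)=\bar G(-x)$, which satisfy (\ref{eq:a}) with $a=-u$.
The substitution $t\mapsto-t$ in (\ref{eq:def}) gives
$$
 G_*\rrel F_*(-x)=\bar G\rel\bar F(x),\qquad F_*\rrel G_*(-x)=\bar F\rel\bar G(x),\qquad x<u.
$$
By Theorem \ref{th:main}, these two functions coincide if and only if $G_*=F_*^\theta$ for some $\theta>0$, which is
the relation $\bar G=\bar F^{\,\theta}$.
\end{proof}

\end{document}
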